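\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\vol}{\operatorname{vol}}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Mbf}{\mathbf{M}}
\newcommand{\Sbf}{\mathbf{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Vertices of Mode Probability Polytopes:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Given a graph on a finite set of events, a mode of a distribution is an event
that is at least as likely as each of its neighbors. Prescribing an independent
set of modes gives a polytope, whose vertices were determined by Mont\'ufar and
Rauh. We give a shorter proof of their result. Keep only the edges that meet a
prescribed mode. Then every defining inequality that is tight at a distribution
is also tight at the uniform distribution on any component of its support, so at
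a vertex the two distributions coincide. We also rederive the facets and the
volume, as well as the corresponding results for an independent set of strong
modes.
\end{abstract}

\section{Introduction}

One way to show that a probability model misses a distribution is to find a
pattern of local maxima that the model cannot produce. Mont\'ufar and
Morton~\cite{MM} used such patterns to compare mixtures of product distributions
with restricted Boltzmann machines. If the events are the nodes of a finite
graph~$G$, then the distributions with a local maximum, or \emph{mode}, at every
point of a set~$\Ccal$ form a polytope~$\Mbf(G,\Ccal)$.

Mont\'ufar and Rauh~\cite{MR} studied this polytope for independent~$\Ccal$.
Their main result~\cite[Proposition~1]{MR} identifies its vertices as the uniform
distributions on certain connected sets. In the language of partial orders, it is
a case of the description of the extreme rays of an order cone given earlier by
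Boussicault, F\'eray, Lascoux and Reiner~\cite[Proposition~5.1]{BFLR}; see
also~\cite[Theorem~7]{GM}.

The proofs in~\cite{MR} and~\cite{BFLR} both have three steps. First, an
arbitrary point is decomposed into uniform pieces that satisfy the defining
inequalities. Second, disconnected pieces are split further. Third, the connected
pieces are shown to be extreme. Another route passes through the description of
all faces by partitions, due to Geissinger~\cite{Ge} and Stanley~\cite{St} and
extended by Pegel~\cite{Pe}.

Here the first two steps are replaced by one substitution. Take a component of
the support of a vertex~$p$, and substitute the uniform distribution on that
component into the inequalities that are tight at~$p$. They remain tight, so this
distribution is~$p$. Thus uniformity and connectedness are obtained together. No
decomposition, induction or dimension count is needed, and one does not even have
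to check that the substituted point lies in the polytope. For the third step we
use the argument of~\cite{BFLR}, without its spanning tree. The results themselves
are not new. What we contribute is this shortcut, for which we know no earlier
reference, although an argument so elementary may be folklore.

\bigskip
Section~\ref{sec:modes} contains the proof, followed by the facets, the volume,
and a comparison with the route through partitions. Section~\ref{sec:strong}
treats strong modes.

\section{The polytope of modes}
\label{sec:modes}

Fix a finite simple graph $G$ with node set $V\neq\emptyset$ and adjacency
relation~$\sim$. Put $N=|V|$, and let $\Delta(V)\subseteq\R^V$ be the probability
simplex. For non-empty $U\subseteq V$, let $\one_U$ be the indicator vector and
$u_U=\one_U/|U|$ the uniform distribution on~$U$. We write
$\delta_x=u_{\{x\}}$.

\begin{definition}
For $\Ccal\subseteq V$, the polytope $\Mbf(G,\Ccal)$ consists of the vectors
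$p\in\R^V$ with $\sum_x p_x=1$ and
\begin{equation}
\label{eq:ineq}
p_x\ge 0\quad(x\in V),\qquad\qquad p_x\ge p_y\quad(x\in\Ccal,\ y\sim x).
\end{equation}
\end{definition}

\begin{definition}
Let $G_\Ccal$ be the graph on $V$ formed by the edges of $G$ that meet~$\Ccal$.
A subset of $V$ is \emph{connected} if it is non-empty and induces a connected
subgraph of~$G_\Ccal$. The \emph{components} of a set are its maximal connected
subsets.
\end{definition}

\begin{example}
\label{ex:square}
Take the $4$-cycle $00\sim01\sim11\sim10\sim00$ and $\Ccal=\{01,10\}$. Five
connected sets $U$ have $u_U\in\Mbf(G,\Ccal)$, namely $\{01\}$, $\{10\}$,
$\Ccal\cup\{00\}$, $\Ccal\cup\{11\}$ and~$V$. They give the five vertices of the
polytope.
\end{example}

\subsubsection{Vertices.}

By the \emph{equations of} a point $p\in\Mbf(G,\Ccal)$ we mean the following
linear system in an unknown $q\in\R^V$: the normalization $\sum_x q_x=1$, and
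equality in each inequality of~\eqref{eq:ineq} that is tight at~$p$.

As for any polytope, \emph{$p$ is a vertex if and only if it is the only solution
of its equations}. Indeed, if $q\neq p$ is a solution, then both points
$p\pm\varepsilon(q-p)$ lie in the polytope for small $\varepsilon>0$. Conversely,
if $p$ is the midpoint of two other points of the polytope, then every inequality
tight at $p$ is tight at both.

\begin{proposition}
\label{prop:vertices}
Let $\Ccal\subseteq V$ be arbitrary. A point $p\in\Mbf(G,\Ccal)$ is a vertex if
and only if it is the uniform distribution on a connected set.
\end{proposition}
\begin{proof}
Let $p$ be a vertex and $U$ a component of $\supp(p)$. If $p_x=0$, then
$x\notin U$. If $p_x=p_y$ on an edge of~$G_\Ccal$, then $x$ and $y$ are both
outside the support or in the same component of it, so $u_U(x)=u_U(y)$. Hence
$u_U$ solves the equations of~$p$, and $p=u_U$.

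Conversely, let $p=u_U$ with $U$ connected. A solution of the equations of $p$
vanishes outside~$U$, is constant along the edges of $G_\Ccal$ inside~$U$, and
sums to one. Hence it equals~$u_U$.
\qed
\end{proof}

To recover the wording of~\cite[Proposition~1]{MR}, it remains to translate the
notation. For $W\subseteq V$, let $N_\Ccal(W)$ be the set of points of $\Ccal$
with a neighbor in~$W$. For non-empty $W\subseteq V\setminus\Ccal$, put
$e^W_\Ccal=u_{W\cup N_\Ccal(W)}$.

\begin{corollary}
\label{cor:MR}
Let $\Ccal$ be independent, meaning that no two of its points are adjacent.
\begin{enumerate}
\item The points $\delta_x$, $x\in\Ccal$, and $e^W_\Ccal$,
  $\emptyset\neq W\subseteq V\setminus\Ccal$, have convex hull $\Mbf(G,\Ccal)$.
\item Each $\delta_x$ with $x\in\Ccal$ is a vertex.
\item The point $e^W_\Ccal$ is a vertex exactly when any two distinct elements
  of $W$ are joined by a path in $G$ that alternates between $W$
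  and~$N_\Ccal(W)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By~\eqref{eq:ineq}, $u_U\in\Mbf(G,\Ccal)$ if and only if $N_\Ccal(U)\subseteq U$.
Since $\Ccal$ is independent, all the listed points pass this test. Singletons
are connected, which gives~2. Every edge of $G_\Ccal$ joins $\Ccal$ to
$V\setminus\Ccal$, and every point of $N_\Ccal(W)$ has a neighbor in~$W$. So
$W\cup N_\Ccal(W)$ is connected exactly when the alternating paths exist, which
gives~3.

A polytope is the convex hull of its
vertices~\cite[Theorem~1.1 and Proposition~2.2]{Zi}, so for~1 it suffices to find
each vertex $u_U$ in the list. Put $W=U\setminus\Ccal$. If $W=\emptyset$, then
$U\subseteq\Ccal$ is connected and independent, hence a singleton. Otherwise each
point of $U\cap\Ccal$ has a neighbor in~$U$, necessarily in~$W$. Thus
$U\cap\Ccal\subseteq N_\Ccal(W)\subseteq U$, and $u_U=e^W_\Ccal$.
\qed
\end{proof}

This completes the proof of the main result. The facets and the volume are
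obtained independently of it.

\subsubsection{Facets.}

For each facet we exhibit a point at which only one inequality is tight.

\begin{proposition}
Let $\Ccal$ be independent and $N\ge2$. Then $\Mbf(G,\Ccal)$ has dimension $N-1$.
The inequalities $p_x\ge0$ with $x\in\Ccal$ not isolated in $G$ do not define
facets. All other inequalities in~\eqref{eq:ineq} do.
\end{proposition}
\begin{proof}
The vector $v$ with value $3$ on $\Ccal$ and $1$ elsewhere
satisfies~\eqref{eq:ineq} strictly. So does its normalization, which gives the
dimension. If $x\notin\Ccal$ or $x$ is isolated, changing $v_x$ to $0$ makes
$p_x\ge0$ tight. If $x\in\Ccal$ and $y\sim x$, changing $v_x$ and $v_y$ to $2$
makes $p_x\ge p_y$ tight. In both cases all other inequalities stay strict. Near
the normalized vector, the polytope is therefore a half-space of its affine hull,
and the tight inequality defines a facet.

If $x\in\Ccal$ has a neighbor~$y$, then $p_x=0$ forces $p_y=0$, so this face has
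dimension at most $N-3$.
\qed
\end{proof}

\subsubsection{Triangulation and volume.}

For completeness we include the sorting argument of~\cite{St,MR}. Each ordering
$\sigma=(x_1,\dots,x_N)$ of $V$ gives a simplex
$\Delta_\sigma=\{p\in\Delta(V):p_{x_1}\le\dots\le p_{x_N}\}$. These $N!$
congruent simplices form the barycentric subdivision of~$\Delta(V)$. Let $\Sigma$
be the set of orderings in which every point of $\Ccal$ comes after all its
neighbors.

\begin{proposition}
For independent $\Ccal$, the simplices $\Delta_\sigma$, $\sigma\in\Sigma$,
triangulate $\Mbf(G,\Ccal)$. Hence
$\vol(\Mbf(G,\Ccal))/\vol(\Delta(V))=|\Sigma|/N!$.
\end{proposition}
\begin{proof}
For $\sigma\in\Sigma$, the inequalities of $\Delta_\sigma$ imply~\eqref{eq:ineq}.
Given $p\in\Mbf(G,\Ccal)$, sort $V$ by increasing probability, putting the points
of $\Ccal$ last within each tie. The resulting ordering $\sigma$ lies in~$\Sigma$,
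and $p\in\Delta_\sigma$.
\qed
\end{proof}

\subsubsection{Relation to order polytopes.}

The proof of Proposition~\ref{prop:vertices} never uses the direction of an
inequality $p_x\ge p_y$. It therefore applies unchanged to
\[
\Mbf(\succeq)=\{p\in\Delta(V): p_x\ge p_y\text{ for all }x\succeq y\},
\]
for any binary relation $\succeq$ on~$V$, with $G_\Ccal$ replaced by the graph
joining distinct related elements. For a partial order, $\Mbf(\succeq)$ is the
feasible set studied in~\cite{BRS}, and it contains $u_U$ exactly when $U$ is an
upper set. Its vertices then correspond to the connected upper sets. Up to scaling
and reversal of the order, this is~\cite[Proposition~5.1(ii)]{BFLR}.

The approach of~\cite{Ge,St,Pe} associates to a point the partition into the
components of its level sets, and it computes the dimension of the smallest face
containing the point by counting blocks; see~\cite[Proposition~3.2]{Pe}. This
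amounts to finding all solutions of the equations of~$p$, and it describes faces
of every dimension. Proposition~\ref{prop:vertices} starts from the same
equations, but to identify a vertex it needs just one solution, which is read off
from the support alone.

\section{The polytope of strong modes}
\label{sec:strong}

\begin{definition}
For $\Ccal\subseteq V$, the polytope $\Sbf(G,\Ccal)$ consists of the
$p\in\Delta(V)$ for which each $x\in\Ccal$ is a \emph{strong mode}, that is,
$p_x\ge\sum_{y\sim x}p_y$.
\end{definition}

Here a change of basis takes the place of the induction in~\cite{MR}. For
$x\in V$, let $U_x=\{x\}\cup N_\Ccal(\{x\})$ and $f^x_\Ccal=u_{U_x}$. Define
linear forms
\[
s_x(p)=p_x-\sum_{y\sim x}p_y\quad(x\in\Ccal),\qquad\qquad
s_x(p)=p_x\quad(x\notin\Ccal).
\]

\begin{proposition}
For independent $\Ccal$, the $N$ points $f^x_\Ccal$ are linearly independent, and
$\Sbf(G,\Ccal)$ is the simplex that they span. Its facets are given by the
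inequalities $s_x\ge0$, $x\in V$.
\end{proposition}
\begin{proof}
Every $p\in\R^V$ satisfies
\begin{equation}
\label{eq:basis}
p=\sum_{x\in V}s_x(p)\,\one_{U_x}=\sum_{x\in V}|U_x|\,s_x(p)\,f^x_\Ccal .
\end{equation}
Indeed, the $z$-coordinate of the first sum is $p_z$ for $z\notin\Ccal$, and it
is $s_z(p)+\sum_{x\sim z}p_x=p_z$ for $z\in\Ccal$. So the $f^x_\Ccal$ form a basis
of~$\R^V$. When $\sum_xp_x=1$, the numbers $|U_x|\,s_x(p)$ sum to one and are the
barycentric coordinates of~$p$. They are non-negative if $p\in\Sbf(G,\Ccal)$.
Conversely, if they are non-negative, then $p\ge0$ by~\eqref{eq:basis}, and so
$p\in\Sbf(G,\Ccal)$.
\qed
\end{proof}

The volume follows from the same determinant as in~\cite{MR}.

\begin{proposition}
For independent $\Ccal$,
\[
\frac{\vol(\Sbf(G,\Ccal))}{\vol(\Delta(V))}
=\prod_{x\in V}\frac{1}{1+|N_\Ccal(\{x\})|}.
\]
\end{proposition}
\begin{proof}
The linear map $T$ with $T\delta_x=f^x_\Ccal$ sends the pyramid with apex $0$
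over $\Delta(V)$ to the pyramid with apex $0$ over $\Sbf(G,\Ccal)$. The two
pyramids have the same height, so the ratio of the volumes of their bases is
$|\det T|$. If $\Ccal$ is listed first, then $T$ is triangular with diagonal
entries $1/|U_x|$.
\qed
\end{proof}

\begin{example}
Let $G$ be the graph of the $n$-cube, $n\ge2$, and let $\Ccal$ be one of its two
parity classes; the case $n=2$ is Example~\ref{ex:square}. The simplex
$\Sbf(G,\Ccal)$ has relative volume $(n+1)^{-2^{n-1}}$. By
Corollary~\ref{cor:MR}, the vertices of $\Mbf(G,\Ccal)$ are $2^{n-1}$ point
distributions, together with one vertex for each non-empty subset of the other
class that is connected by steps of Hamming distance two.

For $n\le3$ every non-empty subset qualifies, which gives the count
$2^{n-1}+2^{2^{n-1}}-1$ stated in~\cite[Example~3b]{MR}. For $n\ge4$ that count is
too large, because two strings at distance four do not qualify. For $n=4$ the four
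antipodal pairs are the only exceptions, so there are $8+255-4=259$ vertices.
\end{example}

\end{document}
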